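\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Complexity of Monotone Forward-Backward Accelerated Algorithms with Controllable Momentum Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{fushi} introduced momentum coefficients with a power $\alpha$ and a parameter $r>2\alpha$. For strongly convex functions they proved an eventual $O(1/k^{2\alpha})$ rate for \texttt{NAG}-$\alpha$, \texttt{FISTA}-$\alpha$ and their monotone variants. In this paper, we strengthen this theorem and determine the worst-case complexity of the monotone variants. At the critical step size $s=1/L$, the relative error is at most $C(1+k/\sqrt\kappa)^{-2\alpha}(1-1/\kappa)^k$ for all $k$, where $\kappa=L/\mu$ and $C$ does not depend on $\kappa$. For the monotone algorithms, smooth examples in the plane show that neither the exponent $2\alpha$ nor the base $1-1/\kappa$ can be improved, however large $r$ is. Their complexity is $\Theta\big(\kappa\log(1+\kappa^{-1/2}\varepsilon^{-1/(2\alpha)})\big)$. Taking $\alpha=\frac12\log(1/\varepsilon)$ gives the optimal complexity $O(\sqrt\kappa\log(1/\varepsilon))$ without restarts or knowledge of $\mu$. In contrast with the non-monotone case, no choice of $r$ achieves this for a fixed $\alpha$. Finally, we replace strong convexity by growth of order $p>2$ around a unique minimizer. The worst-case exponent of the monotone algorithms is then the median of $p/(p-2)$, $2\alpha$ and $2p/(p-2)$.
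\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems in machine learning and image science take the form
\[
\min_{x\in\mr^d}\ \Phi(x)=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex, possibly zero. The basic tool for such problems is the forward-backward step
\[
P_s(y)=\mathop{\arg\min}_{x\in\mr^d}\Big\{g(x)+\frac1{2s}\|x-y+s\nabla f(y)\|^2\Big\},\qquad 0<s\le 1/L.
\]
Iterating it reduces the error at the rate $O(1/k)$. Adding momentum improves the rate to $O(1/k^2)$, as shown by \citet{nesterov83} for $g=0$ (\texttt{NAG}) and by \citet{bt09a} in general (\texttt{FISTA}). Momentum also makes the function values oscillate. \citet{bt09b} therefore proposed a monotone variant, which rejects every step that would increase $\Phi$.

None of these algorithms uses a strong convexity parameter, and it is natural to ask how much they gain when $f$ is $\mu$-strongly convex. \citet{fushi} proposed momentum coefficients built from an $\alpha$-th power. For the smooth and proximal algorithms, with or without the monotone test, they proved that
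\[
\Phi(x_k)-\Phi^\star\le O\big(1/k^{2\alpha}\big)
\]
after an unspecified number of iterations, and they asked what can be said under weaker assumptions. For monotone algorithms with classical momentum, the best rate we know is $O\big(k^{-2}(1+\varrho)^{-k}\big)$ with $\varrho\sim\mu/(3L)$, due to \citet{wp}. We know of no matching lower bound for either result. This leads to three questions.
\begin{tcolorbox}
\begin{itemize}
\item What is the worst-case complexity of the monotone algorithms on strongly convex functions?
\item Does the power $\alpha$ achieve anything that the classical momentum cannot?
\item How far beyond strong convexity does the rate $O(1/k^{2\alpha})$ extend?
\end{itemize}
\end{tcolorbox}

\subsection{Motivation: the damping of a rejected step}
\label{subsec:motivation}

For $\alpha>0$ and $r>0$, put
\[
B_k=k^\alpha+rk^{\alpha-1},\qquad \beta_k=\frac{(k-1)^\alpha}{B_k}\quad(k\ge1),\qquad \gamma_k=\frac{B_{k-1}}{B_k}\quad(k\ge2).
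\]
The algorithms of \citet{fushi} start from $y_0=x_0$. Step $k\ge0$ computes $z_k=P_s(y_k)$ and sets
\begin{equation}
\label{eq:scheme}
\left\{\begin{aligned}
&x_{k+1}=z_k,&& y_{k+1}=x_{k+1}+\beta_{k+1}(z_k-x_k),&&\text{if the step is accepted},\\
&x_{k+1}=x_k,&& y_{k+1}=x_{k+1}+\gamma_{k+1}(z_k-x_k),&&\text{if the step is rejected}.
\end{aligned}\right.
\end{equation}
\texttt{FISTA}-$\alpha$ accepts every step. \texttt{M-FISTA}-$\alpha$ accepts step $k$ if and only if $\Phi(z_k)\le\Phi(x_k)$.\footnote{The test is printed with $f$ in place of $\Phi$ in \citet{fushi}. We use $\Phi$, as their proof requires and as in \citet{bt09b}.} For $g=0$ they are called \texttt{NAG}-$\alpha$ and \texttt{M-NAG}-$\alpha$. The classical momentum is the case $\alpha=1$.

The two coefficients have the expansions
\[
\beta_k=1-\frac{\alpha+r}{k}+O(k^{-2}),\qquad \gamma_k=1-\frac{\alpha}{k}+O(k^{-2}).
\]
Without the monotone test, only the sum $\alpha+r$ matters to first order, so a larger power can be imitated by a larger $r$. In a rejected step, $r$ drops out to first order. If a function forces almost all steps to be rejected, then increasing $r$ should be of little use. We construct such functions, and they turn out to determine the complexity of the monotone algorithms.

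\subsection{Overview of contributions}
\label{subsec:contributions}

Let $r\ge2\alpha$, $s=1/L$ and $\kappa=L/\mu$.
\begin{itemize}
\item[(\textbf{I})] We prove that all four algorithms satisfy
\[
\Phi(x_k)-\Phi^\star\le\min\Big\{1,\Big(\frac{16r\sqrt\kappa}{k}\Big)^{2\alpha}\Big\}\Big(1-\frac1\kappa\Big)^k\big(\Phi(x_0)-\Phi^\star\big)
\]
for every $k\ge1$ when $\alpha\ge1$, and the same up to a constant when $\alpha<1$ (Theorem~\ref{thm:upper}). This adds a geometric factor to the rate of \citet{fushi}. For large $\kappa$, its exponent is three times that of \citet{wp}. The explicit constant lets us tune $\alpha$ and reach relative accuracy $\varepsilon$ monotonically in $\lceil44\sqrt\kappa\log(1/\varepsilon)\rceil$ steps.

\item[(\textbf{II})] For the monotone algorithms and $\kappa\ge64$, we show that this bound is attained up to a constant for $k=O(\kappa)$, and up to a power of $1+k/\kappa$ for all $k$ (Theorem~\ref{thm:lower}). This gives the exact linear rate, and the complexity up to constants depending only on $\alpha$ and $r$. Moreover, for every $r$, the worst-case relative error after $\kappa/4$ steps is at least $\kappa^{-2\alpha-7}$ (Theorem~\ref{thm:anyr}). Within this family, a growing power is thus necessary for optimal complexity.

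\item[(\textbf{III})] Under growth of order $p>2$, we show that the rate $O(1/k^{2\alpha})$ persists if $\alpha<\nu:=p/(p-2)$ and fails in the worst case if $\alpha>\nu$. For problems with a unique minimizer, we determine the worst-case exponent of the monotone algorithms for every $\alpha$ and $p$ (Theorem~\ref{thm:holder}).
\end{itemize}
Most of our upper bounds cover the non-monotone algorithms at no extra cost. Our claims of sharpness concern only the monotone ones.

\subsection{Related works and organization}
\label{subsec:related}

Linear convergence of \texttt{NAG} and \texttt{FISTA} without knowledge of $\mu$ was proved for $s<1/L$ by \citet{lsy} and by \citet{bcl}, who also treat $s=1/L$ in the smooth case. \citet{zy} give a framework that includes adaptive steps, and \citet{lw} treat every constant momentum in $[0,1)$. The monotone algorithms were studied by \citet{fushi24} and \citet{wp}.

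For non-monotone algorithms with momentum close to $1-a/k$, the role of $a$ has been studied since \citet{sbc}. Under quadratic growth, the relative error is $O\big((k/\sqrt\kappa)^{-2a/3}\big)$ for large $a$, and taking $a$ of order $\log(1/\varepsilon)$ gives the optimal complexity \citep{adr,adlr}. We borrow this idea of tuning a parameter to the accuracy. Our lower bounds show that the exponent $2a/3$, with $a=\alpha+r$, does not survive the monotone test when $r>2\alpha$. Restarting is another route to acceleration \citep{oc,rd}. Under growth of order $p>2$, the forward-backward method has the rate $O(k^{-\nu})$ \citep{grv}. The rate $O(k^{-2\nu})$ was proved for \texttt{NAG} under a flatness condition by \citet{aadr}, and for \texttt{FISTA} with $a>5+8/(p-2)$ by \citet{adlr}. These results do not cover the monotone algorithms.

Section~\ref{sec:prelim} fixes notation and proves the fundamental inequality. Section~\ref{sec:upper} contains the Lyapunov analysis, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:holder} treats growth of order $p$, and Section~\ref{sec:conclusion} lists what remains open.

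\section{Preliminaries}
\label{sec:prelim}

Throughout, $g$ is proper, closed and convex, the set $X^\star$ of minimizers of $\Phi$ is nonempty, and $\Phi(x_0)<\infty$. Replacing $(f,g)$ by $(sf,sg)$ and the step size by $1$ does not change the iterates. In all proofs we therefore take $s=1$ and assume that $\nabla f$ is $1$-Lipschitz. If the original $f$ is $\mu$-strongly convex with $\mu<L$, we put $q=\mu s$. If it is only assumed convex, we put $q=0$. In both cases $\rho=1-q$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $r$ and may change from line to line.

We write $\delta(x)=\Phi(x)-\Phi^\star$ and
\[
\delta_k=\delta(x_k),\qquad u_k=y_k-x_k,\qquad v_k=z_k-x_k.
\]
Let $(\chi_k,\theta_k)=(1,\beta_{k+1})$ if step $k$ is accepted and $(\chi_k,\theta_k)=(0,\gamma_{k+1})$ otherwise. All four algorithms satisfy
\begin{equation}
\label{eq:uv}
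x_{k+1}=x_k+\chi_kv_k,\qquad u_{k+1}=\theta_kv_k,\qquad \delta_{k+1}\le\delta(z_k).
\end{equation}
The sequence $\beta_k=(1-1/k)^\alpha k/(k+r)$ increases and lies in $[0,1)$. Since $B_k/k^\alpha$ decreases,
\begin{equation}
\label{eq:coeff}
\gamma_{k+1}\ge\Big(\frac k{k+1}\Big)^\alpha,\qquad \beta_{k+1}=\frac{k}{k+r}\gamma_{k+1}\ge e^{-r/k}\gamma_{k+1}\qquad(k\ge1).
\end{equation}
We have $\gamma_k\le1$ for all large $k$, and for all $k$ if $\alpha\ge1$. Hence
\[
\Gamma=\prod_{k\ge2}\max\{1,2\gamma_k-1\}
\]
is finite, and $\Gamma=1$ if $\alpha\ge1$. Any product of factors $\max\{1,\theta_k\}$ with distinct indices is at most $\Gamma$.

Let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $h$ is convex and $\nabla h$ is $\ell$-Lipschitz, then by \citet[Theorem 2.1.5]{nesterov18},
\begin{equation}
\label{eq:coco}
D_h(x,y)\ge\frac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2 .
\end{equation}
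The function $\psi=\frac12\|\cdot\|^2-f$ is convex and has a $\rho$-Lipschitz gradient. Applying \eqref{eq:coco} to it adds a term to the usual fundamental inequality, and this term remains at the critical step size. Refinements of this kind are known for the proximal gradient method; see \citet{zz}.

\begin{lemma}
\label{lem:fund}
Let $z=P_1(y)$ and $\zeta=\nabla\psi(y)-\nabla\psi(z)$. Then $\zeta\in\partial\Phi(z)$, and for all $x$,
\begin{align}
\delta(z)+\frac12\|z-x\|^2+\frac1{2\rho}\|\zeta\|^2+D_f(x,y)&\le\delta(x)+\frac12\|y-x\|^2,\label{eq:fund0}\\
\delta(z)+\frac\rho2\|z-x\|^2&\le\rho\Big(\delta(x)+\frac\rho2\|y-x\|^2\Big).\label{eq:fund}
\end{align}
\end{lemma}

\begin{proof}
The function $\phi=g+\frac12\|\cdot\|^2$ is $1$-strongly convex, $\Phi=\phi-\psi$, and the definition of $z$ says that $\nabla\psi(y)\in\partial\phi(z)$. Thus $\zeta\in\partial\Phi(z)$ and
\[
\Phi(x)-\Phi(z)\ge\tfrac12\|x-z\|^2-D_\psi(x,y)+D_\psi(z,y).
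\]
Since $D_\psi(x,y)=\frac12\|x-y\|^2-D_f(x,y)$ and $D_\psi(z,y)\ge\|\zeta\|^2/(2\rho)$, we get \eqref{eq:fund0}. Strong convexity gives $D_f(x,y)\ge\frac q2\|x-y\|^2$ and $\|\zeta\|^2\ge2q\,\delta(z)$. As $1+q/\rho=1/\rho$, inequality \eqref{eq:fund} follows.
\end{proof}

Taking $x=y=x_0$ shows that step $0$ is always accepted, so $\gamma_1$ is never needed.

\section{Lyapunov analysis for forward-backward accelerated algorithms}
\label{sec:upper}

In this section, we first construct two energies, one for the early iterations and one for the later ones. We then combine them into a bound that holds for all $k$.

\subsection{Construction of the Lyapunov functions}

\begin{itemize}
\item[(\textbf{I})] \textbf{The mechanical energy.} Let $E_k=\delta_k+\frac\rho2\|u_k\|^2$. Inequality \eqref{eq:fund} with $x=x_k$ and $y=y_k$ reads $\delta(z_k)+\frac\rho2\|v_k\|^2\le\rho E_k$. By \eqref{eq:uv}, $E_{k+1}\le\max\{1,\theta_k^2\}\rho E_k$. Therefore
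\begin{equation}
\label{eq:mech}
E_k\le\Gamma^2\rho^k\delta_0,\qquad \|v_k\|^2\le2E_k,\qquad \delta(z_k)\le E_k.
\end{equation}
Also $\delta_k\le\delta_0$, either by the monotone test or because all $\theta_k\le1$.

\item[(\textbf{II})] \textbf{The weighted energy.} Let $\bar x_k$ be the projection of $x_k$ onto $X^\star$, and let $d_k=\|x_k-\bar x_k\|$. For $k\ge1$, define
\begin{equation}
\label{eq:lyap}
\cE(k)=k^\alpha B_k\delta_k+\frac\rho2\big\|B_ku_k+rk^{\alpha-1}(x_k-\bar x_k)\big\|^2 .
\end{equation}
This is the Lyapunov function of \citet{fushi} with a factor $\rho$, a shifted index, and the moving projection used by \citet{adlr}.
\end{itemize}

\begin{lemma}
\label{lem:step}
Let $r\ge2\alpha$. For all $k\ge1$, we have $k^{2\alpha}\delta_{k+1}\le\rho\,\cE(k)$ and
\begin{equation}
\label{eq:step}
\sqrt{\cE(k+1)}\le e^{\alpha^2/k^2}\sqrt{\rho\,\cE(k)}+\frac r{\sqrt2}\big|(k+1)^{\alpha-1}-k^{\alpha-1}\big|\,d_{k+1}.
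\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_k=r/(k+r)$. Apply \eqref{eq:fund} with $y=y_k$ and $x=x_k-\tau_k(x_k-\bar x_k)$, use $\delta(x)\le(1-\tau_k)\delta_k$, and multiply by $B_k^2$. This gives
\[
B_k^2\delta_{k+1}+\frac\rho2\big\|B_kv_k+rk^{\alpha-1}(x_k-\bar x_k)\big\|^2\le\rho\,\cE(k).
\]
For both kinds of step, the vector in the norm equals $w+rk^{\alpha-1}(\bar x_{k+1}-\bar x_k)$, where
\[
w=B_{k+1}u_{k+1}+rk^{\alpha-1}(x_{k+1}-\bar x_{k+1}).
\]
We claim that $\langle w,\bar x_{k+1}-\bar x_k\rangle\ge0$. For a rejected step, $\bar x_{k+1}=\bar x_k$. For an accepted step, $u_{k+1}$ is a nonnegative multiple of $x_{k+1}-x_k$, the projection is a monotone map, and $\langle x_{k+1}-\bar x_{k+1},\bar x_{k+1}-\bar x_k\rangle\ge0$. This proves the claim, and so
\begin{equation}
\label{eq:half}
B_k^2\delta_{k+1}+\frac\rho2\|w\|^2\le\rho\,\cE(k).
\end{equation}
The first assertion follows. Next, $r\ge2\alpha$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$ give
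\[
\frac{(k+1)^\alpha B_{k+1}}{B_k^2}\le\frac{(1+1/k)^{2\alpha}}{1+r/k}\le\frac{e^{2\alpha/k}}{1+2\alpha/k}\le e^{2\alpha^2/k^2}.
\]
The vector in $\cE(k+1)$ is $w+r\big((k+1)^{\alpha-1}-k^{\alpha-1}\big)(x_{k+1}-\bar x_{k+1})$. Viewing $\sqrt{\cE(k+1)}$ as a Euclidean norm in $\mr\times\mr^d$, we obtain \eqref{eq:step} from \eqref{eq:half} and the triangle inequality.
\end{proof}

\subsection{Controllable linear convergence}

\begin{theorem}
\label{thm:upper}
Let $f$ be $\mu$-strongly convex with $0<\mu<L$, and let $0<s\le1/L$, $\alpha>0$ and $r\ge2\alpha$. Each of the four algorithms satisfies, for all $k\ge1$,
\begin{equation}
\label{eq:upper}
\Phi(x_k)-\Phi^\star\le\frac{C\,(1-\mu s)^k}{(1+k\sqrt{\mu s})^{2\alpha}}\big(\Phi(x_0)-\Phi^\star\big),
\end{equation}
where $C=C(\alpha,r)$. If $\alpha\ge1$, then
\begin{equation}
\label{eq:explicit}
\Phi(x_k)-\Phi^\star\le\min\Big\{1,\Big(\frac{16r}{k\sqrt{\mu s}}\Big)^{2\alpha}\Big\}(1-\mu s)^k\big(\Phi(x_0)-\Phi^\star\big).
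\end{equation}
If $f$ is only convex and $\Phi-\Phi^\star\ge\frac\mu2\dist(\cdot,X^\star)^2$ on $\{\Phi\le\Phi(x_0)\}$, both bounds hold without the factor $(1-\mu s)^k$.
\end{theorem}

\begin{proof}
Let $q_0=\mu s$. In both settings $\delta_k\ge\frac{q_0}2d_k^2$ after normalization. Put
\[
\bar\alpha=\max\{\alpha,1\},\qquad T=\max\{r,2\}/\sqrt{q_0}\ge2\bar\alpha,\qquad K=\lceil4T\rceil\le\tfrac92T.
\]
Let $k\ge K$. Then $|(k+1)^{\alpha-1}-k^{\alpha-1}|\le2\bar\alpha k^{\alpha-2}$, and Lemma~\ref{lem:step} gives $d_{k+1}^2\le2\rho\,\cE(k)/(q_0k^{2\alpha})$. Hence
\[
\sqrt{\cE(k+1)}\le\Big(e^{\alpha^2/k^2}+\frac{2\bar\alpha T}{k^2}\Big)\sqrt{\rho\,\cE(k)}\le\exp\Big(\frac{5\bar\alpha T}{2k^2}\Big)\sqrt{\rho\,\cE(k)} .
\]
Since $\sum_{k\ge K}k^{-2}\le1/(K-\frac12)\le4/(15T)$, it follows that $\cE(k)\le e^{4\bar\alpha/3}\rho^{k-K}\cE(K)$.

For $k\ge K$ we also have $k^\alpha\le B_k\le\frac54k^\alpha$ and $\tau_k^2d_k^2\le q_0d_k^2/16\le\delta_k/8$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ then yields
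\[
\tfrac12k^{2\alpha}E_k\le\cE(k)\le\tfrac{25}8k^{2\alpha}E_k .
\]
Using \eqref{eq:mech} at the index $K$, we conclude that
\[
k^{2\alpha}\max\{\delta_k,\tfrac12E_k\}\le\cE(k)\le\tfrac{25}8\,\Gamma^2e^{4\bar\alpha/3}\big(\tfrac92T\big)^{2\alpha}\rho^k\delta_0\qquad(k\ge K).
\]
Together with \eqref{eq:mech} for $k<K$, this proves
\begin{equation}
\label{eq:energy}
E_k\le C(1+k\sqrt{q_0})^{-2\alpha}\rho^k\delta_0\qquad(k\ge0),
\end{equation}
and hence \eqref{eq:upper}. If $\alpha\ge1$, then $\Gamma=1$ and $T=r/\sqrt{q_0}$. Now \eqref{eq:explicit} follows from \eqref{eq:mech} and $\sqrt{25/8}\cdot e^{2/3}\cdot\frac92<16$.
\end{proof}

\begin{corollary}
\label{cor:optimal}
In either setting of Theorem~\ref{thm:upper}, let $s=1/L$ and $0<\varepsilon\le e^{-2}$. Choose $\alpha=\frac12\log(1/\varepsilon)$ and $r=2\alpha$. Then
\[
\Phi(x_k)-\Phi^\star\le\varepsilon\big(\Phi(x_0)-\Phi^\star\big)\qquad\text{for all }k\ge44\sqrt\kappa\log(1/\varepsilon).
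\]
\end{corollary}

\begin{proof}
For such $k$ we have $16r\sqrt\kappa/k\le16/44<e^{-1}$. Apply \eqref{eq:explicit}.
\end{proof}

These parameters do not involve $\mu$. The order $\sqrt\kappa\log(1/\varepsilon)$ is optimal among first-order methods in high dimension \citep[Section 2.1]{nesterov18}.

\section{Sharpness for the monotone algorithms}
\label{sec:lower}

In this section $s=1/L$, so $q=1/\kappa$, and we consider only the monotone algorithms. Our test functions are quadratic near their minimizer. We first steer the iterate very close to the minimizer while its momentum is still large. We then show that it stays near a small circle, where most steps are rejected.

\subsection{Construction of the test functions}

We begin with $f(t)=\frac q2t^2$ on $\mr$. Let $\pi_0=1,\pi_1,\dots$ be its iterates when all steps are accepted. With $\beta_0=0$ and $\pi_{-1}=1$,
\begin{equation}
\label{eq:pi}
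\pi_k-\pi_{k+1}=\beta_k(\pi_{k-1}-\pi_k)+q\big[\pi_k-\beta_k(\pi_{k-1}-\pi_k)\big].
\end{equation}
By induction, as long as $qk^2\le1/4$, the bracket lies in $[0,1]$ and
\begin{equation}
\label{eq:pibound}
0\le\pi_{k-1}-\pi_k\le qk,\qquad \pi_k\ge1-qk^2\ge\tfrac34.
\end{equation}
In this range the monotone algorithm has the same iterates, and $\delta_k\ge\delta_0/2$.

The remaining test functions are defined on $\mr^2$ by $g=0$ and
\begin{equation}
\label{eq:test}
f(x)=\frac q2\|x\|^2+\varphi_1(x^{(1)})+\varphi_2(x^{(2)}).
\end{equation}
Here each $\varphi_i$ is convex and nonnegative, $\varphi_i(0)=0$, and $\varphi_i'$ is $\rho$-Lipschitz. Thus $f$ is $q$-strongly convex with a $1$-Lipschitz gradient. The gradient step acts on coordinate $i$ by the map $t\mapsto\rho t-\varphi_i'(t)$, which is nondecreasing and $1$-Lipschitz and fixes $0$.

\begin{lemma}[Approach]
\label{lem:launch}
Let $2\le n<m\le2n$ be integers with $qm^2\le1/4$. There are numbers $t_0>\dots>t_m=0$ whose differences $h_j=t_{j-1}-t_j$ satisfy
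\[
h_j\ge cn\quad(n\le j\le m),\qquad h_{n+1}\ge\beta_n,
\]
with the following property. Let $R>0$, and let either $b=t_n$, or $m=n+1$ and $0\le b\le t_n$. Suppose that
\[
\varphi_1'(t)=\min\{1,\rho(t-b)_+\}\quad\text{for }t\ge0,\qquad \varphi_2=0\quad\text{on }[0,2R].
\]
Then \texttt{M-NAG}-$\alpha$, started at $x_0=(t_0,R/\pi_m)$, satisfies
\begin{equation}
\label{eq:landing}
x_m=(0,R),\qquad u_m^{(1)}=-\beta_mh_m,\qquad -2qmR\le u_m^{(2)}\le0,\qquad \delta_0\le16n^2+qR^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $h_0=0$, we look for a solution of
\begin{equation}
\label{eq:h}
h_{k+1}=\beta_kh_k+\frac{qt_{k+1}+\mathbf 1_{k<n}}{\rho}\quad(0\le k<m),\qquad t_k=\sum_{j=k+1}^mh_j .
\end{equation}
Given $h\in\mr^m$, compute $t$ from the second formula and then a new $h$ from the recursion. This affine map preserves nonnegativity. In the maximum norm its Lipschitz constant is at most $qm^2/\rho\le1/2$, and the image of $0$ has norm at most $2n$. So it has a fixed point with $0\le h_j\le4n$, and $t_0\le8n^2$. The recursion gives $h_j\ge1$ for $1\le j\le n$, and $h_{n+1}\ge\beta_n$. Since $\beta_i\ge e^{-C/i}$ for $i\ge2$, it also gives
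\[
h_j\ge\sum_{k=\lfloor n/2\rfloor}^{n-1}\ \prod_{i=k+1}^{j-1}\beta_i\ge cn\qquad(n\le j\le m).
\]

By \eqref{eq:h}, the extrapolated point $\tilde t_k=t_k-\beta_kh_k$ equals $(t_{k+1}+\mathbf 1_{k<n})/\rho$. For $k<n$ it is at least $b+1/\rho$. For $n\le k<m$ it lies in $[0,b]$, because $0\le\tilde t_k\le t_n$, and $\tilde t_n=0$ if $m=n+1$. Hence $\varphi_1'(\tilde t_k)=\mathbf 1_{k<n}$ and $t_{k+1}=\rho\tilde t_k-\varphi_1'(\tilde t_k)$. So the points $(t_k,R\pi_k/\pi_m)$, $k\le m$, are the iterates when all steps are accepted. Both coordinates are nonnegative and nonincreasing, so the monotone test does accept these steps. Now \eqref{eq:landing} follows from \eqref{eq:pibound} and $\delta_0\le\frac q2t_0^2+t_0+qR^2$.
\end{proof}

The next lemma is the main step. Write $x\wedge y=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$, and define the angular and radial quantities
\[
J_k=|x_k\wedge v_k|,\qquad Q_k=\langle x_k,v_k\rangle .
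\]
The first bounds the speed from below. The second limits the number of accepted steps at high speed.

\begin{lemma}[Trapping]
\label{lem:trap}
For each $\sigma\ge\alpha$ there is $\lambda_0=\lambda_0(\alpha,r,\sigma)>0$ with the following property. In the setting of Lemma~\ref{lem:launch}, suppose that $\varphi_1$ and $\varphi_2$ vanish on $[-3\Gamma R,3\Gamma R]$. Let $k_1\in[m,\infty]$ be the first accepted step from $m$ on. Suppose that an integer $M\ge m$ and a number $A>0$ satisfy
\begin{gather}
|z_k^{(1)}|\ge\omega_k:=A(M/k)^\sigma\rho^{k-M}\qquad(m\le k\le\min\{k_1,M\}),\label{eq:hyp1}\\
\lambda(1+qM)\le\lambda_0,\qquad\text{where }\lambda=qR^2/A^2.\label{eq:hyp2}
\end{gather}
Then:
\begin{itemize}
\item[(a)] $z_k=\rho y_k$ for all $k\ge k_1$;
\item[(b)] $J_M\ge AR/2$;
\item[(c)] if $k_1>m$, then $\|x_M\|\ge R/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants in this proof may also depend on $\sigma$.

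\medskip\noindent\textbf{(1) Reduction to a quadratic.}
We have $f\ge\frac q2\|\cdot\|^2$, with equality on the ball of radius $3\Gamma R$. By induction, for $k\ge m$ we have $\|x_k\|\le R$, and step $k$ is accepted if and only if $\|z_k\|\le\|x_k\|$. After an accepted step, $\|y_{k+1}\|\le3R$. After a rejected step, $y_{k+1}=(1-\gamma_{k+1})x_k+\gamma_{k+1}z_k$, so
\[
\|y_{k+1}\|\le\max\{1,2\gamma_{k+1}-1\}\max\{R,\|y_k\|\}.
\]
Thus $\|y_k\|\le3\Gamma R$ for $k>k_1$. At $k=k_1$, a coordinate with $|y_k^{(i)}|>3\Gamma R$ would give $|z_k^{(i)}|\ge3\rho\Gamma R>R$, which contradicts acceptance. This proves (a).

For $m\le k\le k_1$ we have $x_k=(0,R)$. Since $|y_m^{(2)}|\le R$, the same estimate for the second coordinate gives $|y_k^{(2)}|\le\Gamma R$, so $z_k^{(2)}=\rho y_k^{(2)}$. Hence $\langle x_k,z_k\rangle=\rho\langle x_k,y_k\rangle$ for every $k\ge m$. With \eqref{eq:uv}, we obtain
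\begin{align}
Q_{k+1}&=\rho\theta_k\big(Q_k+\chi_k\|v_k\|^2\big)-q\|x_{k+1}\|^2&&\text{for }k\ge m,\label{eq:Q}\\
J_{k+1}&=\rho\theta_kJ_k&&\text{whenever }z_{k+1}=\rho y_{k+1}.\label{eq:J}
\end{align}
By \eqref{eq:landing}, $Q_m\ge-(2m+1)qR^2$.

\medskip\noindent\textbf{(2) Counting the accepted steps.}
Put
\[
a_k=\sum_{j=m}^k\chi_j,\qquad S_k=\sum_{j=m}^k\frac{\chi_j}{j},\qquad \Pi_{j,k}=\prod_{i=j}^{k-1}\rho\theta_i\le\Gamma.
\]
Let step $k\ge m$ be accepted. Then $\|x_k+v_k\|\le\|x_k\|$, that is, $Q_k\le-\frac12\|v_k\|^2$. Unrolling \eqref{eq:Q} gives
\[
\frac12\sum_{j=m}^k\chi_j\Pi_{j,k}\|v_j\|^2\le\Gamma(m+1+k)qR^2\le3\Gamma kqR^2 .
\]
For each accepted $j\in[m,k]$, (a) and \eqref{eq:J} give $\|v_j\|\ge J_j/R=J_k/(R\,\Pi_{j,k})$. So each such $j$ contributes at least $J_k^2/(\Gamma R^2)$ to the sum, and
\begin{equation}
\label{eq:count}
a_kJ_k^2\le6\Gamma^2kqR^4\qquad\text{for every accepted }k\ge m.
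\end{equation}
On the other hand, $J_k=R|z_k^{(1)}|$ for $m\le k\le k_1$. Using \eqref{eq:hyp1} up to $k_1$, and \eqref{eq:J}, \eqref{eq:coeff} and $\sigma\ge\alpha$ afterwards, we get
\begin{equation}
\label{eq:Jlow}
J_k\ge R\,\omega_ke^{-rS_{k-1}}\ge RA(M/k)^\sigma e^{-rS_{k-1}}\qquad(m\le k\le M).
\end{equation}

We now show by induction that $e^{-rS_k}\ge1/2$ for $k\le M$, starting from $S_{m-1}=0$. Suppose that this holds for $k-1$. By \eqref{eq:count} and \eqref{eq:Jlow},
\[
a_j\le24\Gamma^2\lambda\,j\,(j/M)^{2\sigma}
\]
for every accepted $j\in[m,k]$. The right side increases with $j$, so this holds for all $j\in[m,k]$. Summation by parts gives
\begin{equation}
\label{eq:S}
S_k=\frac{a_k}k+\sum_{j=m}^{k-1}\frac{a_j}{j(j+1)}\le24\Gamma^2\lambda\Big(1+M^{-2\sigma}\sum_{j=1}^Mj^{2\sigma-1}\Big)\le C\lambda .
\end{equation}
For small $\lambda_0$ this closes the induction. Now \eqref{eq:Jlow} proves (b), and also $\|v_k\|\ge A/2$ for $m\le k\le M$.

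\medskip\noindent\textbf{(3) The loss of radius.}
Assume $k_1>m$. By \eqref{eq:coeff}, we can fix $C_1$ with $1/\gamma_k-1\le C_1/k$ for $k\ge2$. We claim that
\begin{equation}
\label{eq:inv}
\|y_k\|^2-\|x_k\|^2\ge-\frac{C_1}k\|u_k\|^2\qquad(m<k\le M).
\end{equation}
If step $k-1$ is rejected, as it is for $k=m+1$, this follows from
\[
\|y_k\|^2-\|x_k\|^2=\gamma_k\big(\|z_{k-1}\|^2-\|x_{k-1}\|^2\big)-(1/\gamma_k-1)\|u_k\|^2 .
\]
Suppose next that \eqref{eq:inv} holds at an accepted step $k\le M$. We have $qR^2\le4\lambda\|v_k\|^2$, so $\rho\|u_k\|=\|v_k+qx_k\|\le2\|v_k\|$ for small $\lambda_0$. Since $x_{k+1}=\rho y_k$,
\begin{equation}
\label{eq:loss}
\|x_k\|^2-\|x_{k+1}\|^2\le2qR^2+\frac{4C_1}k\|v_k\|^2 .
\end{equation}
As $1/k\le S_k\le C\lambda$, the right side is at most $\|v_k\|^2$ for small $\lambda_0$. Therefore
\[
\|y_{k+1}\|^2-\|x_{k+1}\|^2=\beta_{k+1}\big(\|x_{k+1}\|^2-\|x_k\|^2+(1+\beta_{k+1})\|v_k\|^2\big)\ge0,
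\]
and \eqref{eq:inv} follows by induction. Finally, sum \eqref{eq:loss} over the accepted steps, for which $\|v_k\|\le2R$. By \eqref{eq:S} and \eqref{eq:hyp2},
\[
R^2-\|x_M\|^2\le(2qM+16C_1)S_MR^2\le C\lambda_0R^2 .
\]
This proves (c) for small $\lambda_0$.
\end{proof}

\subsection{Worst-case complexity of M-NAG-$\alpha$ and M-FISTA-$\alpha$}

Let $W_N$ be the supremum of $\delta_N/\delta_0$ for \texttt{M-FISTA}-$\alpha$ with $s=1/L$. It is taken over all dimensions, all $\mu$-strongly convex $f$ with $L$-Lipschitz gradient, all $g$, and all non-optimal $x_0$. As usual for worst-case bounds, the test function may depend on $N$.

\begin{theorem}
\label{thm:lower}
Let $\alpha>0$ and $r\ge2\alpha$. There are $c,C>0$, depending only on $\alpha$ and $r$, such that for all $\kappa\ge64$ and $N\ge1$,
\begin{equation}
\label{eq:twosided}
c\Big(1+\frac N\kappa\Big)^{-2(r-\alpha)}\le\frac{W_N}{(1+N/\sqrt\kappa)^{-2\alpha}(1-1/\kappa)^N}\le C.
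\end{equation}
The lower bound already holds for $g=0$ and $d\le2$, and so it applies to \texttt{M-NAG}-$\alpha$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $n=\lfloor\sqrt\kappa/4\rfloor\ge2$ and $m=2n$, so that $\sqrt\kappa/4\le m\le\sqrt\kappa/2$. If $N\le m$, then $W_N\ge1/2$ by \eqref{eq:pibound}. Assume $N>m$, and put $M=\min\{N,\lfloor\kappa\rfloor\}$.

Apply Lemma~\ref{lem:launch} with $b=t_n\ge cn^2$, with $\varphi_1=0$ on $(-\infty,0]$, and with $\varphi_2=0$. The radius $R$ is chosen below. For $m\le k\le k_1$, the first coordinate of $y_k$ is negative. Hence $z_k=\rho y_k$ and
\begin{equation}
\label{eq:free}
|z_k^{(1)}|=\rho^{k-m+1}\beta_mh_m\frac{B_m}{B_k}\ge\rho^k\beta_mh_m(m/k)^\alpha .
\end{equation}
Since $\rho^M\ge1/4$, condition \eqref{eq:hyp1} holds with $\sigma=\alpha$ and $A=c_1n(m/M)^\alpha$, where $c_1=c_1(\alpha,r)>0$. Let $R=A\sqrt{\lambda/q}$, so that $R\le C\sqrt\lambda\,n^2$. Fix $\lambda=\lambda(\alpha,r)>0$ so small that $3\Gamma R\le b$ and $2\lambda\le\lambda_0$. Then Lemma~\ref{lem:trap} applies, and $\delta_0\le Cn^2$.

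We now have $z_k=\rho y_k$ for all $k\ge m$. So \eqref{eq:J} remains valid after step $M$, whichever steps are accepted. Since $\theta_k\ge\beta_{k+1}$, Lemma~\ref{lem:trap}(b) and \eqref{eq:coeff} give
\[
J_N\ge cAR\,(M/N)^{\alpha+r}\rho^N .
\]
The upper bounds \eqref{eq:mech} and \eqref{eq:energy} give
\[
\|v_N\|^2\le2E_N\le Cn^2(m/N)^{2\alpha}\rho^N\le CA^2(M/N)^{2\alpha}\rho^N .
\]
Using $J_N\le\|x_N\|\,\|v_N\|$ and $qR^2=\lambda A^2\ge c\,\delta_0(m/M)^{2\alpha}$, we obtain
\[
\delta_N\ge\frac q2\,\frac{J_N^2}{\|v_N\|^2}\ge c\,qR^2\Big(\frac MN\Big)^{2r}\rho^N\ge c\,\delta_0\Big(\frac mN\Big)^{2\alpha}\Big(\frac MN\Big)^{2(r-\alpha)}\rho^N .
\]
Since $m\ge\sqrt\kappa/4$ and $N/M\le2(1+N/\kappa)$, the proof is complete.
\end{proof}

\begin{corollary}
\label{cor:complexity}
Under the assumptions of Theorem~\ref{thm:lower}, the following hold, with implied constants depending only on $\alpha$ and $r$.
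\begin{itemize}
\item[(a)] $W_N\asymp(1+N/\sqrt\kappa)^{-2\alpha}$ for $N\le\kappa$.
\item[(b)] $\lim_{N\to\infty}W_N^{1/N}=1-1/\kappa$.
\item[(c)] For $0<\varepsilon\le1/4$, the least $N$ with $W_N\le\varepsilon$ satisfies
\[
N\asymp\kappa\log\big(1+\kappa^{-1/2}\varepsilon^{-1/(2\alpha)}\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) are immediate. For (c), put $t=N/\kappa$ and $X=\kappa^{-1/2}\varepsilon^{-1/(2\alpha)}$. By the upper bound, $W_N\le\varepsilon$ once $te^{t/(2\alpha)}\ge CX$. Since $(1+X)\log(1+X)\ge X$, this holds for $t\ge C'\log(1+X)$. Rounding is harmless because $\kappa\log(1+X)\ge1$. Conversely, if $W_N\le\varepsilon$, then $N>\sqrt\kappa/2$ by \eqref{eq:pibound}. The lower bound then gives $X\le Cte^{Ct}\le e^{2Ct}-1$.
\end{proof}

These constants depend on $r$, so one might still hope to accelerate by letting $r$ depend on $\varepsilon$ or $\kappa$. The next bound rules this out.

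\begin{theorem}
\label{thm:anyr}
For all $\alpha>0$, $r>0$ and $\kappa\ge64$, we have $W_N>\kappa^{-2\alpha-7}$ whenever $N\le\kappa/4$.
\end{theorem}

\begin{proof}
If $r\ge\kappa$, then $\beta_k\le1/2$ for $k\le N$. Induction in \eqref{eq:pi} gives $0\le\pi_{k-1}-\pi_k\le2q$ for $k\le N$. So $\pi_N\ge1/2$ and $W_N\ge1/4$.

If $r<\kappa$, then $\beta_3\ge\beta_2\ge2^{-\alpha}q$. Apply Lemma~\ref{lem:launch} with $n=2$, $m=3$, $b=t_2$ and $R=\frac12q^{\alpha+2}$, taking $\varphi_1=0$ on $(-\infty,0]$ and $\varphi_2=0$. As $h_3\ge\beta_2$, formula \eqref{eq:free} gives
\[
|z_k^{(1)}|\ge\tfrac34\cdot4^{-\alpha}q^2(12q)^\alpha>R\qquad(3\le k\le\min\{k_1,N\}).
\]
So steps $3,\dots,N$ are all rejected, and $\delta_N\ge\frac q2R^2=\frac18q^{2\alpha+5}$. The claim follows from $\delta_0\le65$ and $\kappa^2>520$.
\end{proof}

For example, with the classical momentum $\alpha=1$, the monotone algorithm needs more than $\kappa/4$ steps to guarantee the accuracy $\kappa^{-9}$, for every $r$. With the power of Corollary~\ref{cor:optimal}, it needs $O(\sqrt\kappa\log\kappa)$ steps.

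\section{Controllable convergence beyond strong convexity}
\label{sec:holder}

In this section, $f$ is only assumed convex. Fix $p>2$ and $\mu,\Delta>0$, let $\nu=p/(p-2)$, and assume that
\begin{equation}
\label{eq:growth}
\Phi(x_0)-\Phi^\star\le\Delta,\qquad \Phi(x)-\Phi^\star\ge\mu\dist(x,X^\star)^p\quad\text{whenever }\Phi(x)\le\Phi(x_0).
\end{equation}
Constants may now also depend on $p,\mu,\Delta$ and $s$, but not on the dimension or the problem.

\subsection{Convergence under growth of order $p$}

\begin{theorem}
\label{thm:holderupper}
Assume \eqref{eq:growth}, and let $0<s\le1/L$, $\alpha>0$ and $r\ge2\alpha$. Each of the four algorithms satisfies, for $N\ge2$,
\[
\Phi(x_N)-\Phi^\star\le C\begin{cases}N^{-2\alpha},&\alpha<\nu,\\ N^{-2\nu}(\log N)^{2\nu},&\alpha=\nu,\\ N^{-2\nu},&\alpha>\nu.\end{cases}
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:step} with $\rho=1$, and put $Y_k=\sqrt{\cE(k)}$. Since $\delta_{k+1}\le\delta_0$, we have $d_{k+1}\le C(Y_k/k^\alpha)^{2/p}$. As $1-2/p=1/\nu$,
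\[
Y_{k+1}\le e^{\alpha^2/k^2}Y_k+Ck^{\alpha/\nu-2}Y_k^{1-1/\nu}.
\]
Also $Y_1\le C$, because $u_1=0$. So $Y=\max_{k\le N}Y_k$ satisfies $Y\le C+CY^{1-1/\nu}\Sigma_N$, where $\Sigma_N=\sum_{k=1}^Nk^{\alpha/\nu-2}\ge1$. Hence $Y\le C\Sigma_N^\nu$ and $\delta_N\le CN^{-2\alpha}\Sigma_N^{2\nu}$.
\end{proof}

For $\alpha>1$, the rate of \citet{fushi} thus holds for every $p<2\alpha/(\alpha-1)$, even with several minimizers. When $\alpha$ is small and the minimizer is unique, the monotone algorithms do better than $N^{-2\alpha}$.

\begin{theorem}
\label{thm:weak}
Under the assumptions of Theorem~\ref{thm:holderupper}, suppose that the minimizer is unique. Then the monotone algorithms satisfy $\Phi(x_N)-\Phi^\star\le CN^{-\nu}(\log N)^{2\nu}$ for $N\ge2$.
\end{theorem}

\begin{proof}
Let $X^\star=\{0\}$ and $\rho=1$. We may assume that $\delta_N\ge N^{-\nu}$, and that $N$ is so large that $0\le1-\theta_k\le C/N$ for $k\ge N/2$. Put $\zeta_k=\nabla\psi(y_k)-\nabla\psi(z_k)$ and $\xi_k=\nabla f(y_k)-\nabla f(x_k)$.

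\medskip\noindent\textbf{(1) Dissipation.}
For $k\ge N/2$, \eqref{eq:fund0} and \eqref{eq:coco} give
\begin{equation}
\label{eq:diss}
E_k-E_{k+1}\ge\big(\delta(z_k)-\delta_{k+1}\big)+\tfrac12\|\zeta_k\|^2+\tfrac12\|\xi_k\|^2 .
\end{equation}
If such a step is rejected, then $y_{k+1}$ lies between $x_k$ and $z_k$, so $\delta(y_{k+1})\le\delta(z_k)$. In that case \eqref{eq:fund0} with $x=y=y_{k+1}$ gives
\begin{equation}
\label{eq:rejdesc}
\delta(z_{k+1})+\tfrac12\|\zeta_{k+1}\|^2\le\delta(z_k).
\end{equation}
By convexity and \eqref{eq:mech}, $\delta(z_k/\Gamma^2)\le\delta(z_k)/\Gamma^2\le\delta_0$, so \eqref{eq:growth} gives $\|z_k\|\le C\delta(z_k)^{1/p}$. Since $\delta(z_k)\le\langle\zeta_k,z_k\rangle$,
\begin{equation}
\label{eq:loj}
\|\zeta_k\|\ge c\,\delta(z_k)^{1-1/p}.
\end{equation}

\noindent\textbf{(2) Choice of a window.}
On $[N/2,N]$, both $E_k$ and $\delta_k$ are nonincreasing, and their product lies in $[N^{-2\nu},C]$. By the pigeonhole principle, there is an integer interval $[i,i+M]\subset[N/2,N-1]$ with $M\ge cN/\log N$ on which each of them drops by a factor of at most $2$. Let $I=\{i,\dots,i+M-1\}$, and let $a$ be the number of accepted steps in $I$.

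If $a=0$, then \eqref{eq:rejdesc} and \eqref{eq:loj} give $\delta(z_{k+1})+c\,\delta(z_{k+1})^{1+1/\nu}\le\delta(z_k)\le C$ for $k\in I$. So $\delta(z_k)^{-1/\nu}$ grows by at least a constant at each step. Hence $\delta_N\le\delta(z_{i+M})\le CM^{-\nu}$, and we are done.

Assume $a\ge1$. By \eqref{eq:growth}, $\|x_k\|\le R:=C\delta_i^{1/p}$ for $k\ge i$. By \eqref{eq:loj},
\[
Z:=\sum_{k\in I}\|\zeta_k\|\ge cM\delta_i/R .
\]
It suffices to prove $Z\le CR\log N$, since this gives $\delta_i^{1/\nu}\le C(\log N)/M\le C(\log N)^2/N$. If $E_i\le4\delta_i$, then $Z^2\le2ME_i\le8M\delta_i\le CRZ$ by \eqref{eq:diss}, as required. So assume $E_i>4\delta_i$. Then $\|v_k\|^2\ge\|u_{k+1}\|^2\ge E_i/2$ for $k\in I$.

\medskip\noindent\textbf{(3) The cost of rejections.}
Cut $I$ after each accepted step. This gives at most $2a$ blocks. Relabel the steps of one block as $1,\dots,\ell$. Steps $1,\dots,\ell-1$ are rejected, so for $k<\ell$, \eqref{eq:rejdesc} gives
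\[
\delta(z_k)-\delta_{k+1}\ge\delta(z_k)-\delta(z_{\ell-1})\ge\frac12\sum_{j=k+1}^{\ell-1}\|\zeta_j\|^2 .
\]
By \eqref{eq:diss}, the energy drops over the block by at least $\frac12\sum_{j<\ell}j\|\zeta_j\|^2+\frac12\|\zeta_\ell\|^2$. The Cauchy--Schwarz inequality over all blocks now gives
\begin{equation}
\label{eq:Z}
Z\le C\sqrt{aE_i\log N}.
\end{equation}

\noindent\textbf{(4) The number of accepted steps.}
Define
\[
V_k=\langle\nabla\psi(y_k)-\nabla\psi(x_k),x_k\rangle-D_f(0,x_k).
\]
Since $-\nabla f(0)\in\partial g(0)$, we have $D_f(x_k,0)\le\delta_k$. By \eqref{eq:coco},
\[
0\le D_f(0,x_k)\le\langle\nabla f(x_k)-\nabla f(0),x_k\rangle\le R\sqrt{2\delta_k}.
\]
So $|V_k|\le CR\sqrt{E_i}$ for $k\ge i$. For a rejected step,
\[
V_{k+1}-V_k=\langle\nabla\psi(y_{k+1})-\nabla\psi(z_k)-\zeta_k,x_k\rangle,\qquad \|y_{k+1}-z_k\|=(1-\theta_k)\|v_k\|.
\]
For an accepted step, we use the identity
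\[
\langle\nabla f(x_{k+1})-\nabla f(x_k),x_k\rangle=D_f(0,x_{k+1})-D_f(0,x_k)-D_f(x_k,x_{k+1})
\]
to obtain
\[
V_{k+1}-V_k=\langle\theta_kv_k-\xi_{k+1},x_{k+1}\rangle-\langle v_k+\zeta_k,x_k\rangle-D_f(x_k,x_{k+1}),
\]
where $D_f(x_k,x_{k+1})\le\frac12\|v_k\|^2$. In both cases,
\[
V_{k+1}-V_k\ge\tfrac12\chi_k\|v_k\|^2-R\big(\|\zeta_k\|+\chi_k\|\xi_{k+1}\|+(1-\theta_k)\|v_k\|\big).
\]
Sum over $I$. We have $\sum_I\chi_k\|\xi_{k+1}\|\le\sqrt{2aE_i}$ by \eqref{eq:diss}, and $\sum_I(1-\theta_k)\|v_k\|\le C\sqrt{E_i}$. With \eqref{eq:Z}, this gives $aE_i\le CR\sqrt{aE_i\log N}$. Hence $aE_i\le CR^2\log N$, and \eqref{eq:Z} yields $Z\le CR\log N$.
\end{proof}

\subsection{The worst-case exponent of the monotone algorithms}

Let $H_N$ be the supremum of $\Phi(x_N)-\Phi^\star$ for \texttt{M-FISTA}-$\alpha$ with $s=1/L$, over all problems that satisfy \eqref{eq:growth} and have a unique minimizer.

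\begin{theorem}
\label{thm:holder}
Let $\alpha>0$ and $r\ge2\alpha$. For all large $N$, and up to constant factors, $H_N$ obeys the following bounds.
\begin{center}
\begin{tabular}{lll}
\toprule
Range&Lower bound&Upper bound\\
\midrule
$\alpha<\nu/2$&$N^{-\nu}(\log N)^{\nu}$&$N^{-\nu}(\log N)^{2\nu}$\\
$\nu/2\le\alpha<\nu$&$N^{-2\alpha}$&$N^{-2\alpha}$\\
$\alpha=\nu$&$N^{-2\nu}$&$N^{-2\nu}(\log N)^{2\nu}$\\
$\alpha>\nu$&$N^{-2\nu}$&$N^{-2\nu}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, $-\log H_N/\log N$ tends to the median of $\nu$, $2\alpha$ and $2\nu$, independently of $r$. The lower bounds already hold for $g=0$ and $d\le2$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:holderupper} and~\ref{thm:weak}. For the lower bounds, it suffices to satisfy \eqref{eq:growth} with some constants independent of $N$. Indeed, replacing $f$ by $\omega^2f(\cdot/\omega)$ and $x_0$ by $\omega x_0$ preserves the Lipschitz constant and multiplies all iterates by $\omega$. It multiplies errors by $\omega^2$ and the growth constant by $\omega^{2-p}$, so a small fixed $\omega$ achieves the prescribed $\mu$ and $\Delta$.

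In each case we choose a small $q=q(N)$ and put $\rho=1-q$ and $R=q^{1/(p-2)}$. Then $qR^2=q^\nu$.

\medskip\noindent\textbf{(1) The case $\alpha\ge\nu$.}
Take $q=1/(4N^2)$, $f(t)=\frac q2t^2$ and $x_0=R$. Then $f(t)\ge\frac12|t|^p$ for $|t|\le R$, and \eqref{eq:pibound} gives $\delta_N\ge q^\nu/4$.

\medskip\noindent\textbf{(2) The case $\alpha<\nu$.}
With a small constant $\eta\in(0,1)$ to be fixed, choose
\[
\begin{aligned}
&q=\eta N^{-2\alpha/\nu},&&\sigma=\alpha,&&\text{if }\alpha\ge\nu/2,\\
&q=\eta(\log N)/N,&&\max\{\alpha,\tfrac{\nu-1}2\}<\sigma<\tfrac\nu2,&&\text{if }\alpha<\nu/2.
\end{aligned}
\]
In both cases $\sigma(p-2)>1$, because $1/(p-2)=(\nu-1)/2$. Let $b=3\Gamma R$, and let $\varphi$ be the even function with $\varphi(0)=0$ and
\[
\varphi'(t)=\frac1{2p}\min\{1,(t-b)_+^{p-1}\}\qquad(t\ge0).
\]
In \eqref{eq:test}, take $\varphi_2=\varphi$, take $\varphi_1=\varphi$ on $(-\infty,0]$, and take $\varphi_1'(t)=\min\{1,\rho(t-b)_+\}$ for $t\ge0$. For large $N$, Lemma~\ref{lem:launch} applies with $n=2$ and $m=3$, since $b\le\beta_2\le t_2$. It gives $\delta_0\le65$. Treating $|t|\le2b$ and $|t|>2b$ separately, we find
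\[
\tfrac q2t^2+\varphi_i(t)\ge c\min\{|t|^p,|t|\}\qquad(i=1,2).
\]
So the set $\{f\le65\}$ is bounded uniformly in $N$, and $f\ge c\|\cdot\|^p$ on it. This verifies \eqref{eq:growth}.

We next check \eqref{eq:hyp1}. For $3\le k\le k_1$, put $w_k=-y_k^{(1)}$, so that $w_3\ge\beta_2\beta_3$. Let $F(w)=\rho w-\varphi'(w)$. Then $-z_k^{(1)}=F(w_k)$, and $w_{k+1}=\gamma_{k+1}F(w_k)$ for $k<k_1$. On $[0,\infty)$ the function $F$ is nonnegative and nondecreasing, and $F(w)\ge\rho w(1-w^{p-2}/p)$. Define
\[
e_3=\beta_2\beta_3,\qquad e_{k+1}=e_k\big(1-k^{-\sigma(p-2)}/p\big).
\]
Then $e_k\le1$ and $\inf_ke_k>0$. By induction, using \eqref{eq:coeff} and $\sigma\ge\alpha$,
\[
w_k\ge e_kk^{-\sigma}\rho^k,\qquad F(w_k)\ge e_{k+1}k^{-\sigma}\rho^{k+1}.
\]
Thus \eqref{eq:hyp1} holds with $M=N$ and $A=cN^{-\sigma}\rho^N$, where $c$ does not depend on $\eta$. Also $k_1>3$ for large $N$, because $R\to0$.

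It remains to check \eqref{eq:hyp2}, where $\lambda=Cq^\nu N^{2\sigma}\rho^{-2N}$. If $\alpha\ge\nu/2$, then $qN\le1$ and $\lambda\le C\eta^\nu$, so a small $\eta$ suffices. If $\alpha<\nu/2$, then $\rho^{-2N}\le N^{4\eta}$, and $\lambda(1+qN)\to0$ provided that $4\eta<\nu-2\sigma$. In both cases Lemma~\ref{lem:trap}(c) gives $\delta_N\ge qR^2/8=q^\nu/8$, which is the stated bound.
\end{proof}

Consider the classical momentum $\alpha=1$ with any fixed $r\ge2$. For $p\ge4$, the growth condition does not improve the worst-case rate $N^{-2}$ of the monotone algorithm at all. For $2<p<4$, its worst case is slower, by a logarithmic factor, than the rate $O(N^{-\nu})$ of the forward-backward method without momentum. Any power $\alpha>\nu$ gives $N^{-2\nu}$.

\section{Conclusion and future work}
\label{sec:conclusion}

We have strengthened the $O(1/k^{2\alpha})$ theorem of \citet{fushi} to a bound that holds from the first iteration, is uniform in the condition number, and contains the factor $(1-\mu s)^k$. For the monotone algorithms at the critical step size, it gives the exact linear rate and the exact order of the iteration complexity. We have also found their worst-case exponent under growth of any order $p>2$. In both settings the governing parameter is $\alpha$, because rejected steps are damped at the rate $\alpha/k$ whatever the value of $r$.

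Some finer questions remain open. The two sides of \eqref{eq:twosided} differ by a power of $1+N/\kappa$, so we have not found the exact polynomial factor for $N\gg\kappa$. In Theorem~\ref{thm:holder}, the power of the logarithm is undetermined for $\alpha<\nu/2$ and for $\alpha=\nu$, and the range $\alpha<\nu/2$ is open for problems with several minimizers. We have also not determined the complexity of the monotone algorithms for $r<2\alpha$.

\end{document}
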